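\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\phi_{\mathrm{tol}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A short convergence proof for the $0^{\text{th}}$-order and quantum EigenGame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EigenGame computes the leading eigenvectors of a matrix by giving each one to a player who climbs a utility function. Quiroga, Han and Kyrillidis stated iteration bounds for a finite-difference version and a quantum version of the game. Their argument rests on a long trigonometric analysis of the utility and on Riemannian descent theory. We give a short, self-contained proof of both bounds. Each utility is a quadratic form, and a single identity controls the error that inexact parents cause in its matrix. Each algorithm then obeys a one-step contraction, which also makes the dependence on the tolerance logarithmic. The published statements omit conditions that their derivations use. We state these conditions and show by examples that the theorems are false without them.
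\end{abstract}

\section{Introduction}

Finding the excited states of a Hamiltonian and finding the principal components of a data set are both eigenvector problems. When the eigenvectors are computed one after another, each computation inherits the errors of the earlier ones, and a convergence proof has to keep track of them.

\textbf{This paper's focus: convergence of EigenGame.}
In the EigenGame of Gemp et al.\ \cite{gemp}, player $i$ seeks the $i$-th eigenvector and is penalized for aligning with its \emph{parents}, the outputs of the players $j<i$. Quiroga, Han and Kyrillidis \cite{qhk} introduced a $0^{\text{th}}$-order version, which uses finite differences, and QuantumGame, which optimizes the parameters of a quantum circuit. Their main results \cite[Theorems 1 and 2]{qhk} bound the number of iterations these algorithms need.

\textbf{Motivation and our contributions.}
The argument in \cite{qhk} passes through eighteen intermediate statements. Several are imported from Appendices N and O of \cite{gemp}, where the utility is expanded as a sinusoid in the angular error and its maximizer is located. The rate then comes from a general theorem on Riemannian descent \cite{bac}, whose hypotheses \cite{qhk} verifies only approximately. We use none of this.
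\begin{itemize}[leftmargin=*]
\item \textit{A short proof}: The $0^{\text{th}}$-order theorem follows from a matrix identity (Lemma~\ref{lem:parents}) and a weighted average (Lemma~\ref{lem:step}). The quantum theorem follows from the same identity and an inequality for the residual of a Rayleigh quotient.
\item \textit{Stronger bounds}: The published counts grow like $Q^2$, where $Q$ is inversely proportional to the tolerance and factorial in the number of players. Ours involve only $\log Q$ and the inverse eigengaps.
\item \textit{Precise hypotheses}: Read literally, both published statements are false. The first needs a bound on the finite-difference perturbation and a step size that is not too small. The second needs a nondegenerate ansatz, iterates that remain near the target, and a normalization of the matrix. Its claim of independence from the initialization holds only almost everywhere. Section~\ref{sec:examples} justifies each of these points.
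\end{itemize}

\section{Background}

\textbf{Notation.}
As in \cite{qhk}, $M$ is a positive semidefinite $p\times p$ matrix. It has orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge\lambda_{p+1}:=0$. There are $k$ players, and the gaps $g_i=\lambda_i-\lambda_{i+1}$ are positive for $i\le k$. Scalars are real for the $0^{\text{th}}$-order game, and real or complex for QuantumGame. We write $\|\cdot\|$ for the Euclidean and operator norms, $\diag(M)$ for the vector of diagonal entries, and $\angle(x,y)=\arccos|x^*y|$ for unit vectors $x,y$.

\textbf{EigenGame and its two variants.}
Given parents $v_1,\dots,v_{i-1}$, player $i$ has the utility
\[
f_i(x)=x^*Mx-\sum_{j<i}\frac{|x^*Mv_j|^2}{v_j^*Mv_j}.
\]
The players move in order. In the $0^{\text{th}}$-order EigenGame \cite[Algorithm 4]{qhk}, player $i$ starts from a unit vector $x_0$ and iterates
\[
x_{t+1}=\frac{x_t+\alpha\widetilde\nabla f_i(x_t)}{\|x_t+\alpha\widetilde\nabla f_i(x_t)\|},
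\qquad
\big(\widetilde\nabla f_i(x)\big)_n=\frac{f_i(x+\sigma e_n)-f_i(x)}{\sigma},
\]
where $\sigma=0$ stands for the exact gradient. In QuantumGame \cite[Algorithm 3]{qhk}, an ansatz with $\ell$ layers on $q$ qubits prepares a unit vector $\psi(\theta)$ that depends smoothly on $\theta\in\mathbb R^m$, $m=\ell q$. Player $i$ iterates
\[
\theta_{t+1}=\theta_t+\eta\nabla F_i(\theta_t),\qquad F_i(\theta)=f_i(\psi(\theta)).
\]
After $t_i$ steps the player outputs its current state as $v_i$. The total cost is $T=\sum_i t_i$.

\textbf{The published bounds.}
For a tolerance $0<\tol\le1$, put
\[
Q=\frac{(k-1)!}{\tol}\prod_{j=1}^k\frac{16\lambda_1}{g_j}.
\]
The bounds of \cite{qhk} for reaching angular error less than $\tol$ are
\begin{align}
T&=O\Big(\sum_{i=1}^k\frac{L_i(0)}{L_i(\sigma)}\,Q^2\Big)&&\text{for the $0^{\text{th}}$-order EigenGame,}\label{eq:old1}\\
T&=O\Big(\sum_{i=1}^k\frac{L_{\theta_i}^2}{\sqrt{\ell q}}\,Q^2\Big)&&\text{for QuantumGame.}\label{eq:old2}
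\end{align}
Here $L_{\theta_i}=\sqrt{\ell q}\,L_i(0)$ and
\[
L_i(\sigma)=4\big(i\lambda_1+(1+\kappa_{i-1})c_ig_i\big)+|\sigma|\big(\|\diag(M)\|+2(i-1)\lambda_1\kappa_{i-1}\big),
\]
with $0\le c_i\le\frac1{16}$, $\kappa_j=\lambda_1/\lambda_j$ and $\kappa_0:=1$. In particular $4\lambda_1\le L_i(0)\le5i\lambda_1$.

\textbf{Deflation and power iteration.}
Our tools are known, and the contribution is to reduce \eqref{eq:old1} and \eqref{eq:old2} to them. Each penalty term in $f_i$ is the term removed in a Schur complement deflation \cite{mackey}. Liao, Su and Kyrillidis \cite{lsk} note that, for exact parents, $f_i$ is the quadratic form of the deflated matrix. Liao et al.\ \cite{lkbk} analyze inexact Hotelling deflation through the Weyl and Davis--Kahan inequalities, and Lemma~\ref{lem:gap} follows that pattern. Expanding a parent around the true eigenvector is the method of the gradient error estimates in \cite{unloaded} and \cite[Appendix G]{qhk}. The weighted average in Lemma~\ref{lem:step} is the argument of Hardt and Price for the noisy power method \cite[Lemma 2.3]{hp}.

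\textbf{Gradient ascent through an ansatz.}
Gradient dominance of the Rayleigh quotient, which we reprove in Lemma~\ref{lem:pl}, appears in \cite{zrs} and \cite[Proposition 4]{adva}. Deducing a linear rate from such an inequality goes back to Polyak \cite{polyak}. Wiedmann et al.\ \cite{wiedmann} combine local surjectivity of the ansatz with saddle avoidance to analyze the variational quantum eigensolver. Assumption~\ref{as:expr} is a quantitative form of their condition, imposed on states, and Appendix~\ref{app:init} follows their strategy.

\section{EigenGame as a perturbed eigenvalue problem}

\textbf{What does a player maximize?}
Define
\[
S(v)=\frac{Mvv^*M}{v^*Mv},\qquad A_i=M-\sum_{j<i}S(v_j),\qquad A_i^\circ=\sum_{j\ge i}\lambda_ju_ju_j^*,\qquad E_i=A_i-A_i^\circ .
\]
Exact parents give $A_i=A_i^\circ$. This matrix has eigenvalue $\lambda_i$ on $u_i$, and its spectrum on $u_i^\perp$ lies in $[0,\lambda_{i+1}]$.

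\begin{observation}\label{obs}
We have $f_i(x)=x^*A_ix$. In the real case, expanding $(x+\sigma e_n)^*A_i(x+\sigma e_n)$ gives $\widetilde\nabla f_i(x)=2A_ix+\sigma\diag(A_i)$.
\end{observation}

\textbf{Accurate parents.}
For $0<\eps\le1$, call the parents of player $i$ \emph{$\eps$-accurate} if
\[
\angle(v_j,u_j)\le\frac{\eps g_i}{16(i-1)\lambda_1}\qquad\text{for all }j<i.
\]
This is the hypothesis of \cite{qhk} with $\eps=16c_i$. We keep the schedule of tolerances used in \cite{gemp,qhk}:
\[
\eps_k=\tol,\qquad \eps_{i-1}=\frac{\eps_ig_i}{16(i-1)\lambda_1}.
\]
The $\eps_i$ increase with $i$. So if every player $j<i$ reaches error $\eps_j$, then the parents of player $i$ are $\eps_i$-accurate. Also $Q=16\lambda_1/(g_1\eps_1)$, and since $g_j\le\lambda_1$,
\begin{equation}\label{eq:Q}
16/\eps_i\le Q,\qquad 16^k\lambda_1/g_i\le Q\qquad(i\le k).
\end{equation}

\textbf{Assumptions for QuantumGame.}
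The quantum theorem of \cite{qhk} assumes sufficient progress at each step and a ``sufficiently expressive'' ansatz. The first condition is Assumption~2 of that paper, used there with $\xi_i=1/(2L_{\theta_i})$. The second is not defined there, and we make it precise.

\begin{assumption}[Sufficient increase]\label{as:inc}
There is $\xi_i>0$ such that every step of player $i$ satisfies $F_i(\theta_{t+1})-F_i(\theta_t)\ge\xi_i\min\{G_t^2,G_t\}$, where $G_t=\|\nabla F_i(\theta_t)\|$.
\end{assumption}

\begin{assumption}[Expressivity]\label{as:expr}
There is $0<\mu\le1$ such that, at every iterate $\theta$, each vector $h\perp\psi(\theta)$ is the projection onto $\psi(\theta)^\perp$ of a directional derivative $D\psi(\theta)\zeta$ with $\zeta\in\mathbb R^m$ and $\|\zeta\|\le\|h\|/\mu$.
\end{assumption}

\textbf{Theoretical guarantees.}
In the iteration bounds below, the accuracy of the parents is part of the conclusion. The proofs apply equally to a single player who is handed accurate parents.

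\begin{theorem}[Convergence of the $0^{\text{th}}$-order EigenGame]\label{thm:zero}
Let each player $i$ start within angle $\pi/4$ of $u_i$, let $\alpha>0$, and suppose that
\begin{equation}\label{eq:sigma}
|\sigma|\,\|\diag(M)\|\le g_1\eps_1/5 .
\end{equation}
If each player $i$ takes
\[
t_i=\Big\lceil\frac{1+2\alpha\lambda_i}{\alpha g_i}\log\frac2{\eps_i}\Big\rceil
\]
steps, or more, then $\angle(v_i,u_i)<\eps_i\le\tol$ for all $i\le k$. The sum of these $t_i$ satisfies \eqref{eq:old1} for every $\alpha\ge1/(10k\lambda_1)$, in particular for $\alpha=1/(2\|M\|)$ and for $\alpha=1/(2L_i(0))$.
\end{theorem}

\begin{theorem}[Convergence of QuantumGame]\label{thm:quantum}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let Assumptions~\ref{as:inc} and~\ref{as:expr} hold. Suppose that the states of each player $i$ stay within angle $\pi/4$ of $u_i$; this is automatic if $F_i(\theta_0)\ge\lambda_i-g_i/3$. If each player $i$ takes
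\[
t_i=\Big\lceil\frac{2\max\{1,\lambda_1\}}{\xi_i\mu^2g_i}\log\frac{6\lambda_1}{g_i\eps_i^2}\Big\rceil
\]
steps, or more, then $\angle(v_i,u_i)<\eps_i\le\tol$ for all $i\le k$. For $\xi_i=\Omega(1/L_{\theta_i})$, the sum of these $t_i$ is
\[
T=O\Big(\frac{\max\{1,\lambda_1^{-2}\}}{\mu^2}\sum_{i=1}^k\frac{L_{\theta_i}^2}{\sqrt{\ell q}}\,Q^2\Big).
\]
This is \eqref{eq:old2} when $\mu$ is a constant and $M$ is scaled so that $\lambda_1\ge1$.
\item Give player $i$ any $\eps$-accurate parents, and suppose that $0<\eta<1/\beta$, where $\beta$ bounds $\|\nabla^2F_i\|$ on $\mathbb R^m$. For all $\theta_0$ outside a set of Lebesgue measure zero, whatever the initial angle, a run that satisfies Assumption~\ref{as:expr} has $\angle(\psi(\theta_t),u_i)<\eps$ for all large $t$.
\end{enumerate}
\end{theorem}

The error accumulation theorem \cite[Theorem 3]{qhk} comes out of the same identity.

\begin{theorem}[Error accumulation]\label{thm:acc}
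Suppose that $\angle(v_j,u_j)\le\phi<\pi/2$ for all $j<i$. Put $s=\lambda_1\tan\phi$ and $\delta=(i-1)(s+s^2/\lambda_i)$, so that $\delta=O(\phi)$ as $\phi\to0$. At a unit vector, $\widetilde\nabla f_i$ differs from its value for exact parents by at most $(2+\sqrt{2i}\,|\sigma|)\delta$. If the partial derivatives of $\psi$ have norm at most $1$, the corresponding difference for $\nabla F_i$ is at most $2\sqrt{\ell q}\,\delta$.
\end{theorem}

\textit{Proof sketch of Theorems~\ref{thm:zero} and~\ref{thm:quantum}.}
Parents that are $\eps$-accurate give $\|E_i\|\le\eps g_i/14$ (Appendix~\ref{app:acc}). A $0^{\text{th}}$-order step is then a power step for $I+2\alpha A_i^\circ$ with a small error, and it contracts the tangent of the angle to $u_i$ (Appendix~\ref{app:zero}). For QuantumGame, the squared gradient dominates the gap between the utility and its maximum, so each step closes a fixed fraction of that gap (Appendix~\ref{app:quantum}). Only Theorem~\ref{thm:quantum}(b) uses a result beyond elementary linear algebra and calculus, and nothing else depends on that part.

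\section{Examples and discussion}\label{sec:examples}

We go through the conditions that are absent from the statements in \cite{qhk}.

\textbf{The perturbation and the step size.}
Take $M$ diagonal with entries $2,1$, and $k=1$. Let $x=(\cos\phi,\sin\phi)$ with $0<\phi<\arctan\frac12$, and let $\sigma=\sin2\phi/(\cos\phi-2\sin\phi)$. Then $\widetilde\nabla f_1(x)=(4\cos\phi+2\sigma,\,2\sin\phi+\sigma)$ is a positive multiple of $x$. So $x$ is a fixed point for every $\alpha$, with error $\phi\sim\sigma/2$ as $\sigma\to0$. Hence \eqref{eq:sigma} is necessary here up to a constant factor. The original proof needs a stronger condition: \cite[Lemma 15]{qhk} requires $\rho_i-\|\sigma\diag(A_i)\|$ to be positive, and it is applied with $\rho_i\le g_i\eps_i/(2\pi)$. A lower bound on $\alpha$ is also needed for \eqref{eq:old1}, since the steps vanish as $\alpha\to0$.

\textbf{The parents.}
Take $M$ diagonal with entries $2,1,0$, and let $\sigma=0$ and $v_1=(\cos\phi,\sin\phi,0)$. Then $A_2$ is positive semidefinite and annihilates $v_1$ and $e_3$. So $(-\sin\phi,\cos\phi,0)$ is a fixed point for player~2, with error $\phi$. The accuracy of the parents must therefore be tied to the tolerance, as it is in \cite[Appendix D]{qhk}.

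\textbf{The ansatz.}
The ansatz $\psi(a,b)=(\cos a,e^{\mathrm ib}\sin a)$ reaches every state of a qubit up to phase. For $M=u_1u_1^*$ with $u_1=(1,\mathrm i)/\sqrt2$, we get $F_1=\frac12(1+\sin2a\sin b)$. A run that starts at $(0,0)$ stays there, at angle $\pi/4$ from $u_1$, and it satisfies Assumption~\ref{as:inc}. So it is not enough that the ansatz can represent the target. A condition on its derivative is implicit in \cite[Lemma 21]{qhk}, which carries a gradient bound from the sphere to the parameters without proof and with the same constant, as if $\mu=1$.

\textbf{The initialization.}
Work over the reals, with
\[
M=\begin{pmatrix}9&0&0\\0&8&4\\0&4&2\end{pmatrix},\qquad
\psi(a,b)=(\cos s\cos b,\ \sin s,\ \cos s\sin b),\quad s=a+4b.
\]
The eigenvalues are $10,9,0$, with $u_1=(0,2,1)/\sqrt5$ and $u_2=e_1$. On the line $b=0$ we have $F_1=9-\sin^2a$ and $\nabla F_1=(-\sin2a,0)$. Start at $(\pi/3,0)$, where $|u_1^*\psi|^2=3/5$, so that the initial angle is less than $\pi/4$. For every $0<\eta\le\frac12$, the run stays on this line and $a$ decreases to $0$. The state therefore converges to $u_2$. Yet Assumption~\ref{as:inc} holds with $\xi_1=\eta/2$, because $|\partial_a^2F_1|\le2$ on the line. Assumption~\ref{as:expr} holds with $\mu=1/9$, because the Jacobian in an orthonormal tangent frame is $\left(\begin{smallmatrix}1&4\\0&\cos a\end{smallmatrix}\right)$. Thus the angle condition in Theorem~\ref{thm:quantum}(a) cannot be imposed on the initial state alone, and the null set in (b) cannot be removed. The proof of \cite[Lemma 22]{qhk} uses the angle condition at a later iterate without checking it.

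\textbf{The scale.}
With $\eta$ proportional to $1/L_{\theta_i}$, replacing $M$ by $cM$ leaves the iterates of QuantumGame unchanged but multiplies \eqref{eq:old2} by $c^2$. This forces the factor $\lambda_1^{-2}$ for small $\lambda_1$. The factor is present in the last display of \cite[Appendix F]{qhk}.

\section{Conclusions}

Inexact parents affect an EigenGame player only through the matrix $E_i$. Once its norm is small compared with the eigengap, both variants of the game converge geometrically, for the same reasons as the power method and gradient ascent on a Rayleigh quotient.

\textbf{Future work.}
Condition \eqref{eq:sigma} inherits a factorial from the schedule of tolerances, and we do not claim that it is sharp for large $k$. Like the analysis in \cite{qhk}, ours does not model shot noise.

\appendix

\section{Error accumulation}\label{app:acc}

\begin{lemma}[Inexact parents]\label{lem:parents}
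Let $j\le k$, $\angle(v,u_j)=\phi<\pi/2$ and $s=\lambda_1\tan\phi$. Then
\[
\|S(v)-\lambda_ju_ju_j^*\|\le s+s^2/\lambda_j .
\]
Consequently, if the parents of player $i$ are $\eps$-accurate, then $\|E_i\|\le\eps g_i/14$.
\end{lemma}

\begin{proof}
Multiplying $v$ by a nonzero scalar does not change $S(v)$. So take $v=u_j+w$ with $w\perp u_j$ and $\|w\|=\tan\phi$. Put $y=Mw$ and $b=w^*Mw$. Then $y\perp u_j$, $\|y\|\le s$ and $0\le\lambda_jb\le s^2$. Since $Mv=\lambda_ju_j+y$ and $v^*Mv=\lambda_j+b$,
\[
S(v)-\lambda_ju_ju_j^*=\frac{\lambda_j\,(u_jy^*+yu_j^*)+(yy^*-\lambda_jb\,u_ju_j^*)}{\lambda_j+b}.
\]
The first bracket has norm $\|y\|\le s$. The second is a difference of positive semidefinite matrices of norm at most $s^2$, so it has norm at most $s^2$. This proves the first claim.

Each $\eps$-accurate parent has $\phi\le\frac1{16}$, so $\tan\phi\le\frac{16}{15}\phi$ and $s\le\frac{\eps g_i}{15(i-1)}\le\frac{\lambda_j}{15}$. Summing over the $i-1$ parents gives $\|E_i\|\le\frac{16}{15}\cdot\frac{\eps g_i}{15}\le\frac{\eps g_i}{14}$.
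\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Lemma~\ref{lem:parents} gives $\|E_i\|\le\delta$. The first difference is $2E_ix+\sigma\diag(E_i)$, and $\|\diag(E_i)\|\le\|E_i\|_F\le\sqrt{2i}\,\delta$ because $E_i$ has rank at most $2i$. The second difference has $\ell q$ entries $2\re\big((\partial_n\psi)^*E_i\psi\big)$, each of absolute value at most $2\delta$.
\end{proof}

\section{Proof of the $0^{\text{th}}$-order convergence theorem}\label{app:zero}

\begin{lemma}[One player]\label{lem:step}
Let the parents of player $i$ be $\eps$-accurate, let $|\sigma|\,\|\diag(A_i)\|\le\eps g_i/5$, and let $\angle(x_0,u_i)\le\pi/4$. Then $\angle(x_t,u_i)<\eps$ for all $t\ge\frac{1+2\alpha\lambda_i}{\alpha g_i}\log\frac2\eps$.
\end{lemma}

\begin{proof}
Write $\phi_t=\angle(x_t,u_i)$ and suppose that $\phi_t\le\pi/4$. By Observation~\ref{obs}, $x_{t+1}$ is the normalization of
\[
y=(I+2\alpha A_i^\circ)x_t+\alpha e,\qquad e=2E_ix_t+\sigma\diag(A_i).
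\]
By Lemma~\ref{lem:parents}, $\|e\|\le(\frac17+\frac15)\eps g_i\le\frac12\eps g_i\cos\phi_t$. Put $a=1+2\alpha\lambda_{i+1}$ and $h=\frac32\alpha g_i$. Then
\[
|u_i^*y|\ge\big(1+2\alpha\lambda_i-\tfrac12\alpha g_i\big)\cos\phi_t=(a+h)\cos\phi_t>0,
\]
while the component of $y$ in $u_i^\perp$ has norm at most $a\sin\phi_t+h\frac\eps3\cos\phi_t$. Dividing,
\[
\tan\phi_{t+1}\le\frac a{a+h}\,\tan\phi_t+\frac h{a+h}\cdot\frac\eps3 .
\]
The right side is an average of two numbers that are at most $1$. So $\phi_{t+1}\le\pi/4$, and the inequality holds for all $t$. Iterating it gives
\[
\phi_t\le\tan\phi_t\le\frac\eps3+\Big(1-\frac h{a+h}\Big)^t\le\frac\eps3+\exp\Big(-\frac{\alpha g_i\,t}{1+2\alpha\lambda_i}\Big).
\]
For the stated $t$, the last term is at most $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Suppose that every player $j<i$ has reached error $\eps_j$, so that the parents of player $i$ are $\eps_i$-accurate. The Cauchy--Schwarz inequality for the form $x^*My$ gives $0\le S(v)_{nn}\le M_{nn}$, hence $\|\diag(A_i)\|\le i\,\|\diag(M)\|$. For $i\ge2$ we also have $\eps_ig_i=16(i-1)\lambda_1\eps_{i-1}\ge i\,g_1\eps_1$. So \eqref{eq:sigma} implies $|\sigma|\,\|\diag(A_i)\|\le\eps_ig_i/5$. Lemma~\ref{lem:step} gives $\angle(v_i,u_i)<\eps_i$, which completes the induction.

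If $\alpha\ge1/(10k\lambda_1)$, then $t_i\le1+12k(\lambda_1/g_i)\log Q$ by \eqref{eq:Q}. As $k^2\le16^k$, it follows that $T\le k+12Q\log Q=O(Q^2)$. Finally, \eqref{eq:sigma} gives $L_1(\sigma)\le L_1(0)+\lambda_1/5\le2L_1(0)$. So the term $i=1$ of the sum in \eqref{eq:old1} is already at least $Q^2/2$.
\end{proof}

\section{Proof of the parameterized convergence theorem}\label{app:quantum}

Fix a player $i$ with $\eps$-accurate parents, and drop the index from $A_i$, $A_i^\circ$, $E_i$, $F_i$, $g_i$ and $\xi_i$. Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $A$, let $z$ be a unit eigenvector for $\nu_1$, and put $\gamma=6g/7$.

\begin{lemma}[The maximizer]\label{lem:gap}
We have $\nu_1-\nu_2\ge\gamma$, $\nu_1-\nu_p\le8\lambda_1/7$ and $\angle(z,u_i)\le\eps/8$.
\end{lemma}

\begin{proof}
By the min--max principle, each eigenvalue of $A$ is within $\|E\|\le g/14$ of the corresponding eigenvalue of $A^\circ$. This gives the first two claims. It also gives $\nu_1I-A^\circ\succeq\frac{13}{14}gI$ on $u_i^\perp$. Projecting $(\nu_1I-A^\circ)z=Ez$ onto $u_i^\perp$ yields $\sin\angle(z,u_i)\le\eps/13$, so the angle is at most $\pi\eps/26\le\eps/8$.
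\end{proof}

\begin{lemma}[Gradient dominance]\label{lem:pl}
Let Assumption~\ref{as:expr} hold. At an iterate $\theta$, put $x=\psi(\theta)$, $r=Ax-F(\theta)x$, $\Delta=\nu_1-F(\theta)$ and $\omega=\angle(x,z)$. Then
\[
\Delta\ge\gamma\sin^2\omega,\qquad \|r\|^2\ge\gamma\Delta\cos^2\omega,\qquad \|\nabla F(\theta)\|\ge2\mu\|r\|.
\]
\end{lemma}

\begin{proof}
The first inequality follows by expanding $x$ in an eigenbasis of $A$. Next, $z^*r=\Delta\,z^*x$ and $r\perp x$, so $\Delta\cos\omega\le\|r\|\sin\omega$. Squaring and using the first inequality gives $\gamma\Delta^2\cos^2\omega\le\|r\|^2\Delta$, which proves the second. For the third, take $\zeta$ from Assumption~\ref{as:expr} with $h=r$, and put $d=D\psi(\theta)\zeta$. As $\psi$ has constant norm, $\re(d^*x)=0$. Hence $\nabla F(\theta)\cdot\zeta=2\re(d^*Ax)=2\re(d^*r)=2\|r\|^2$, while $\|\zeta\|\le\|r\|/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(a)]
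By induction on $i$ we may take $\eps=\eps_i$. We first check the sufficient condition for the angle bound. If $F(\theta_0)\ge\lambda_i-g/3$, then the same holds at every iterate by Assumption~\ref{as:inc}. So $x=\psi(\theta_t)$ satisfies
\[
g\sin^2\angle(x,u_i)\le\lambda_i-x^*A^\circ x\le g/3+g/14<g/2 .
\]

Now let the states stay within $\pi/4$ of $u_i$, and put $\bar\lambda=\max\{1,\lambda_1\}$. By Lemma~\ref{lem:gap}, $\omega_t\le\pi/4+1/8<\pi/3$. Lemma~\ref{lem:pl} then gives $G_t\ge\mu\sqrt{\gamma\Delta_t}$. This lower bound is at most $\bar\lambda$, because $\Delta_t\le8\lambda_1/7$. Therefore $\min\{G_t^2,G_t\}\ge\mu^2\gamma\Delta_t/\bar\lambda$, and Assumption~\ref{as:inc} gives
\[
\Delta_{t+1}\le\Big(1-\frac{\xi\mu^2\gamma}{\bar\lambda}\Big)\Delta_t,
\qquad\text{so}\qquad
\sin^2\omega_t\le\frac{\Delta_t}\gamma\le\frac{4\lambda_1}{3g}\exp\Big(-\frac{\xi\mu^2\gamma\,t}{\bar\lambda}\Big).
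\]
For $t\ge t_i$ the right side is at most $\eps^2/4$. Hence $\angle(\psi(\theta_t),u_i)\le\pi\eps/4+\eps/8<\eps$, which completes the induction.

If $\xi=\Omega(1/L_{\theta_i})$, then \eqref{eq:Q} gives $t_i=O\big(\mu^{-2}(\bar\lambda/\lambda_1)L_{\theta_i}\,Q\log Q\big)$. The bound on $T$ follows, since $4\lambda_1L_{\theta_i}\le L_{\theta_i}^2/\sqrt{\ell q}$ and $\bar\lambda/\lambda_1^2\le\max\{1,\lambda_1^{-2}\}$.
\end{proof}

\section{Convergence from almost every initialization}\label{app:init}

We keep the notation of Appendix~\ref{app:quantum}, and use the following result of Panageas and Piliouras \cite[Theorem 2]{pp}, stated here for ascent. \emph{Let $F$ be a $C^2$ function on $\mathbb R^m$ with $\|\nabla^2F\|\le\beta$, and let $0<\eta<1/\beta$. Then the initial points from which gradient ascent with step $\eta$ converges to a critical point where $\nabla^2F$ has a positive eigenvalue form a set of measure zero.}

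\begin{proof}[Proof of Theorem~\ref{thm:quantum}(b)]
Taylor's theorem gives $F(\theta_{t+1})-F(\theta_t)\ge\frac\eta2G_t^2$. As $F$ is bounded, $F(\theta_t)$ increases to a limit $\nu$ and $G_t\to0$. By Lemma~\ref{lem:pl} the residuals $r_t$ tend to $0$, so $\nu$ is an eigenvalue of $A$.

We claim that $\theta_t$ converges. If $\nu=\nu_p$, then $F(\theta_t)$ is constant and so is the run. Otherwise let $\nu'$ be the largest eigenvalue below $\nu$. Evaluating $(A-\nu I)(A-\nu'I)\succeq0$ at $\psi(\theta_t)$ gives Temple's inequality
\[
\|r_t\|^2\ge\big(\nu-F(\theta_t)\big)\big(F(\theta_t)-\nu'\big).
\]
Each step increases $F$ by at least $2\eta\mu^2\|r_t\|^2$, and the last factor tends to $\nu-\nu'>0$. So $\nu-F(\theta_t)$ decays geometrically. Since $G_t^2\le\frac2\eta(\nu-F(\theta_t))$, the step lengths $\eta G_t$ are summable, which proves the claim.

The limit $\theta_\infty$ is a critical point, and $x=\psi(\theta_\infty)$ satisfies $Ax=\nu x$. Suppose that $\nu<\nu_1$, so that $z\perp x$. Apply Assumption~\ref{as:expr} at $\theta_t$ to the projection of $z$ onto $\psi(\theta_t)^\perp$, and pass to a convergent subsequence of the resulting bounded vectors $\zeta_t$. The limit $\zeta$ satisfies $D\psi(\theta_\infty)\zeta=z+cx$ for some scalar $c$. Differentiating $F-\nu=\psi^*(A-\nu I)\psi$ twice along $\zeta$, and using $(A-\nu I)x=0$, gives
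\[
\zeta^\top\nabla^2F(\theta_\infty)\,\zeta=2z^*(A-\nu I)z=2(\nu_1-\nu)>0 .
\]
By the quoted result, this happens only for a null set of initial points. For the others $\nu=\nu_1$, so $x$ is a multiple of $z$, and $\angle(x,u_i)\le\eps/8$ by Lemma~\ref{lem:gap}.
\end{proof}

\end{document}
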